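\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\ad}{\mathrm{ad}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Direct Proof of Flatness by Pure Prolongation for a Class of Driftless Systems with $\mathbf{m}$ Controls and $\mathbf{2m}$ or $\mathbf{2m-1}$ States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential flatness is hard to decide in general, which makes checkable sufficient conditions valuable. L\'evine and Franch gave involutivity and rank conditions under which a driftless system with $m$ inputs and $2m-1$ or $2m$ states becomes feedback linearizable when one input is prolonged once or twice.

We give a short proof of their theorem, including the flat outputs and the minimality of the prolongation. It works wherever the prolonged input is nonzero and uses only the Frobenius and inverse function theorems. For three inputs, L\'evine and Franch also state necessary and sufficient conditions. Examples show that these are not necessary for flatness by pure prolongation, and that one of them is not sufficient. After one Lie bracket is corrected, we prove that, for controllable systems and at generic points, they characterize linearizability with the stated prolongation orders.
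\end{abstract}

\section{Introduction}

Every controllable linear system can be brought to Brunovsk\'y form by a change of coordinates and a feedback. The nonlinear systems with this property were characterized in \cite{JR,HSM}. Dynamic feedback linearization \cite{CLM} and differential flatness \cite{FLMR} enlarge the class. For driftless systems, Martin and Rouchon characterized flatness in the two-input case \cite{MR94} and in the case of three inputs and five states \cite{MR95}.

The simplest dynamic feedback is a pure prolongation, which adds integrators to the given inputs. Upper bounds on the number of integrators appear in \cite{ST,FF}, and a general criterion with an algorithm in \cite{L}. A related line of work allows the inputs to be transformed first. It includes the characterization of one-fold prolongations in \cite{NR}, and the construction of linearizing prolongations from a known flat output in \cite{GKS,HGS}.

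L\'evine and Franch \cite[Theorem 5]{LF} found sufficient conditions for a driftless system with $m$ inputs and $2m-1$ or $2m$ states to be flat by pure prolongation. Their proof computes two filtrations of prolonged distributions and applies the criterion of \cite{L}, which in turn rests on \cite{JR,HSM}. The flat outputs are then obtained from the controllability indices.

We prove this theorem in full (Theorem~\ref{thm:m}) without either linearization criterion. We take first integrals, differentiate them, and check by one rank formula that the resulting functions are coordinates. Minimality, which is asserted in \cite{LF} but not argued for general $m$, follows from a bound on the length of a chain of integrators.

The tools are classical. The rank formula is a form of the usual relative degree computation \cite{Isidori}. Differentiating first integrals along one input vector field is how systems are put in chained form in \cite{MS,BTS}. Linearizing a prolonged system by showing that derivatives of outputs are coordinates is also the approach of \cite{GKS,HGS}. Our point is that these tools suffice here.

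The three-input statements \cite[Theorems 3 and 4]{LF} claim in addition that certain conditions are necessary and sufficient. They are false as printed, as we show by examples. We prove corrected versions by the same method, without a case analysis over all prolongation orders.

Section~\ref{background} contains the definitions and two lemmas. Section~\ref{three} states the three-input results and gives the examples, the proofs of the theorems being left to the appendix. Section~\ref{general} proves the $m$-input theorem and depends only on Section~\ref{background}.

\section{Mathematical Background}\label{background}

We consider the driftless system
\begin{equation}\label{sys}
\dot x=\sum_{i=1}^m u_i\,g_i(x),\qquad x\in X,\quad \dim X=n>m\ge2,
\end{equation}
where the $g_i$ are smooth and pointwise independent. Braces denote the distribution spanned by a list of vector fields, and $L$ denotes the Lie derivative. Functions are \emph{independent} if their differentials are. All constructions are local.

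By the Frobenius theorem, an involutive distribution $H$ of constant corank $r$ has a \emph{complete system of first integrals}, that is, a map $\varphi=(\varphi_1,\dots,\varphi_r)$ with $\ker d\varphi=H$. Any independent first integrals of $H$ can be extended to such a system.

The \emph{pure prolongation} of order $\bj=(j_1,\dots,j_m)$ has as states $x$ and the $u_i^{(p)}$ with $0\le p<j_i$, and as inputs the $u_i^{(j_i)}$. Its state space is $X\times\R^{|\bj|}$, where $|\bj|=\sum j_i$. A function on this space is called a \emph{state function}. The input vector fields are $e_i=g_i$ if $j_i=0$, and $e_i=\partial/\partial u_i^{(j_i-1)}$ otherwise.

\begin{definition}
The order $\bj$ \emph{linearizes} \eqref{sys} at a point of $X\times\R^{|\bj|}$ if, near that point, a diffeomorphism and a regular static feedback bring the prolonged system to a Brunovsk\'y form $y_i^{(\kappa_i)}=v_i$, $i=1,\dots,m$. The system is then \emph{flat by pure prolongation}, or P$^2$-flat, with flat output $y$. A linearizing order $j_1\le\dots\le j_m$ is \emph{minimal} if every order that linearizes at some point is, when sorted increasingly, at least $\bj$ in each entry.
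\end{definition}

The order $\bj$ linearizes with flat output $y$ and indices $\kappa_i$ if and only if
\begin{equation}\label{coord}
\text{the $y_i^{(k)}$, $0\le k<\kappa_i$, are state functions and form local coordinates.}
\end{equation}
Necessity is clear. Conversely, in these coordinates the inputs enter only the $m$ derivatives $y_i^{(\kappa_i)}$. They do so affinely, and with an invertible matrix because the $e_i$ are independent. Hence $v_i=y_i^{(\kappa_i)}$ is a regular feedback.

\begin{lem}\label{lem:rank}
Let $\varphi=(\varphi_1,\dots,\varphi_r)$ be a complete system of first integrals of a distribution $H$ on a manifold $M$. Let $F=F_0+\sum_{k=1}^q a_kF_k$, where the $F_k$ are vector fields on $M$ and $a\in\R^q$. At each point of $M\times\R^q$,
\[
\rk d(\varphi,L_F\varphi)=r+\dim\big(H+[F,H]+\{F_1,\dots,F_q\}\big)/H,
\]
the brackets being taken with $a$ fixed.
\end{lem}

\begin{proof}
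The rank is $r$ plus the rank of $d(L_F\varphi)$ on $\ker d\varphi=H\oplus\R^q$. This map sends $\partial/\partial a_k$ to $d\varphi(F_k)$. It sends a section $h$ of $H$ to $L_hL_F\varphi=d\varphi([h,F])$, because $L_h\varphi=0$. Finally, $d\varphi$ identifies $TM/H$ with $\R^r$.
\end{proof}

From now on we write $w=u_m$ and, for a distribution $H$ on $X$,
\[
H^+=H+\{g_m\}+[g_m,H].
\]
Suppose that $H$ contains $g_1,\dots,g_{m-1}$ and has a complete system of first integrals $\eta$. Then
\begin{equation}\label{dot}
\dot\eta=w\,L_{g_m}\eta,\qquad L_{g_i}\dot\eta=w\,d\eta([g_i,g_m])\quad(i<m).
\end{equation}
Lemma~\ref{lem:rank} with $M=X$ and $F=wg_m$ shows that, at points where $w\ne0$,
\begin{equation}\label{plus}
\text{the components of $(\eta,\dot\eta)$ are independent on $X\times\R$}\iff H^+=TX.
\end{equation}

The second lemma is needed only for minimality and for converse statements.

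\begin{lem}\label{lem:bound}
Assume \eqref{coord} and let $J=\max_k j_k$. Then all $\kappa_i\le J+1$, so that
\begin{equation}\label{bound}
n+|\bj|=\textstyle\sum_i\kappa_i\le m(J+1).
\end{equation}
If $\kappa_i=J+1$, then $y_i$ depends on $x$ alone and $L_{g_k}y_i=0$ whenever $j_k<J$.
\end{lem}

\begin{proof}
If $u_k^{(p)}$ is the highest derivative of $u_k$ on which a function $\psi$ depends, then $\psi^{(s)}$ depends on $u_k^{(p+s)}$, since $\partial\psi^{(s)}/\partial u_k^{(p+s)}=\partial\psi/\partial u_k^{(p)}$. So if $\psi^{(s)}$ is a state function and $j_k\le s$, then $\psi$ involves neither $u_k$ nor its derivatives.

Let $\kappa_i\ge J+1$. Taking $\psi=y_i$ shows that $y_i$ depends on $x$ alone. Taking $\psi=\dot y_i=\sum_k u_kL_{g_k}y_i$ shows that $L_{g_k}y_i=0$ whenever $j_k\le\kappa_i-2$. If $\kappa_i\ge J+2$, the coordinate $\dot y_i$ would thus vanish identically.
\end{proof}

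\section{Linearization by pure prolongations with 3 inputs}\label{three}

Let $m=3$ and, following \cite{LF}, put $H_{0,2}=\{g_1,g_2\}$ and
\[
H_{1,2}=\{g_1,g_2,[g_3,g_1],[g_3,g_2]\},\qquad
H'_{1,2}=\{g_1,g_2,[g_2,g_1],[g_3,g_1]\}.
\]
The two theorems below concern generic points: linearization, and each condition on the vector fields, is understood to hold on a dense open set. Under the constant rank assumption of \cite{LF}, the conditions on the vector fields then hold everywhere. \emph{Controllable} means that the $g_i$ and their iterated brackets span $TX$. \emph{No pair is involutive} means that $[g_i,g_k]\notin\{g_i,g_k\}$ for all $i\ne k$.

\subsection{Systems with 3 inputs and 6 states}

\begin{thm}\label{thm:6}
Let \eqref{sys} be controllable, with $m=3$ and $n=6$.
\begin{enumerate}
\item If $H_{0,2}$ is involutive, the order $(0,0,2)$ linearizes if and only if $H_{1,2}$ is involutive of rank $4$. This order is then minimal. There is a flat output in which $y_1,y_2$ are first integrals of $H_{1,2}$ and $y_3$ is a first integral of $H_{0,2}$.
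\item If no pair is involutive, the order $(0,1,2)$ linearizes if and only if $H'_{1,2}$ is involutive of rank $3$ and $(H'_{1,2})^+=TX$. This order is then minimal, and any complete system of first integrals of $H'_{1,2}$ is a flat output.
\end{enumerate}
\end{thm}

{\bf Remark:} Apart from making controllability explicit, this differs from \cite[Theorem 3]{LF} in three ways. First, necessity refers to the stated order, as Examples 1 and 2 require. Second, the rank condition of item 2 is imposed in \cite{LF} on
\begin{equation}\label{printed}
\{g_1,g_2,g_3,[g_2,g_1],[g_3,g_2],[g_3,[g_3,g_1]],[g_3,[g_3,g_2]]\}.
\end{equation}
Example 3 shows that this is not sufficient. Replacing the last bracket by $[g_3,[g_2,g_1]]$ gives $(H'_{1,2})^+$. Third, $H_{1,2}$ has only two independent first integrals on $X$, so in item 1 we describe $y_3$ as in \cite[Theorem 5]{LF}.

\subsection{Systems with 3 inputs and 5 states}

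\begin{thm}\label{thm:5}
Let \eqref{sys} be controllable, with $m=3$ and $n=5$.
\begin{enumerate}
\item If $H_{0,2}$ is involutive, the order $(0,0,1)$ linearizes if and only if $H_{0,2}^+=TX$. This order is then minimal, and any complete system of first integrals of $H_{0,2}$ is a flat output.
\item If no pair is involutive, the order $(0,1,2)$ linearizes if and only if $H'_{1,2}$ is involutive of rank $3$. This order is then minimal. There is a flat output in which $y_1(x),y_2(x)$ are first integrals of $H'_{1,2}$ and $y_3(x,u_3)$ is a first integral of $g_1$.
\end{enumerate}
\end{thm}

{\bf Remark:} This contains the sufficiency statements of \cite[Theorem 4]{LF}. The assumption made there in item 2, that \eqref{printed} has rank $5$, implies controllability.

\subsection{Examples}

Each example consists of $\dot x_i=u_i$, $i=1,2,3$, and the displayed equations. We write $\partial_i=\partial/\partial x_i$. In the first two, $n$ is $5$ or $6$, and for $n=5$ the last equation and all terms in $\partial_6$ are omitted.

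\medskip
{\bf Example 1} (the conditions of the first items are not necessary for P$^2$-flatness). Let
\[
\dot x_4=(x_1+x_2)u_3,\qquad \dot x_5=x_4u_3,\qquad \dot x_6=x_5u_3.
\]
Here $[g_1,g_2]=0$ and $[g_1,g_3]=[g_2,g_3]=\partial_4$. So $\{g_1,g_2\}$ is the only involutive pair, $\rk H_{1,2}=3$ and $\rk H_{0,2}^+=4$.

Yet \eqref{coord} holds where $u_3\neq0$, with $\bj=(0,0,n-3)$, $y=(x_1,x_3,x_n)$ and $\kappa=(1,n-2,n-2)$. Indeed, the derivatives of $x_3$ are the added states, and those of $x_n$ then determine $x_{n-1},\dots,x_4,x_2$ in turn.

\medskip
{\bf Example 2} (nor are those of the second items). On $x_1>0$, let
\[
\dot x_4=x_1(u_2+u_3),\qquad \dot x_5=x_4(u_2-u_3),\qquad \dot x_6=x_5u_3.
\]
Here $[g_1,g_2]=[g_1,g_3]=\partial_4$ and $[g_2,g_3]=-2x_1\partial_5+x_4\partial_6$, so no pair is involutive. However the inputs are renumbered, $H'_{1,2}$ contains $\partial_4$ and two of the $g_i$. If it were involutive, it would also contain $\partial_5=[\partial_4,g_2]=-[\partial_4,g_3]$ and have rank at least $4$.

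Yet \eqref{coord} holds where $u_3(u_2^2-u_3^2)\ne0$, with $\bj=(0,n-3,n-3)$, $y=(x_2,x_3,x_n)$ and all $\kappa_i=n-2$. The derivatives of $x_2,x_3$ are the added states, and those of $x_n$ then determine $x_{n-1},\dots,x_4,x_1$ in turn.

\medskip
{\bf Example 3} (the condition on \eqref{printed} is not sufficient). Let $n=6$, $s=x_2+x_3$ and
\[
\dot x_4=x_1(u_2+u_3),\qquad \dot x_5=s\,u_3,\qquad \dot x_6=s^2u_3.
\]
With $h=\partial_5+2s\partial_6$, we have
\[
[g_1,g_2]=[g_1,g_3]=\partial_4,\qquad [g_2,g_3]=h,\qquad [g_2,h]=[g_3,h]=2\partial_6.
\]
So no pair is involutive, $H'_{1,2}=\{\partial_1,\partial_2,\partial_4\}$ is involutive of rank $3$, and \eqref{printed} has rank $6$. Nevertheless, no order linearizes this system at any point.

Suppose that $\bj$ does, and let $f$ be the drift of the prolonged system. By the necessary condition of \cite{JR,HSM}, which we use only here, every $D_k=\{\ad_f^qe_i: q\le k,\ 1\le i\le3\}$ is involutive near that point. Name the indices $2,3$ as $\alpha,\beta$ so that $j_\alpha\le j_\beta$. Involutivity of $D_0$ gives $j_\beta\ge1$.

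Up to sign, $\ad_f^qe_i$ is some $\partial/\partial u_i^{(p)}$ for $q<j_i$, and is $g_i$ for $q=j_i$. For $i=1$ all further brackets are multiples of $\partial_4$. For $i=2,3$ the next one lies in $\{\partial_4,h\}$. Hence $D_{j_\alpha+1}$ lies in the span of $\partial_1,\partial_4,g_2,g_3,h$ and the $\partial/\partial u_i^{(p)}$, which nowhere contains $\partial_6$. But $D_{j_\alpha+1}$ contains $g_\alpha$ and $[f,g_\alpha]=\pm u_\beta h+c\,\partial_4$, where $c$ is $0$ or $u_1$. The bracket of these two fields is $\pm2u_\beta\partial_6$, a contradiction.

\section{Driftless Systems with $m$ Inputs and $2m-1$ or $2m$ States}\label{general}

For any $m\ge2$, put
\[
H_{0,2}=\{g_1,\dots,g_{m-1}\},\qquad H_{1,2}=\{g_i,\ [g_m,g_i] : i<m\}.
\]
The two other distributions of \cite[Section 4]{LF} are
\[
H_{0,2}^+=\{g_m\}+H_{1,2},\qquad
H_{1,2}^+=H_{0,2}^++\{[g_m,[g_m,g_i]] : i<m\}.
\]

\begin{thm}[{\cite[Theorem 5]{LF}}]\label{thm:m}
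Assume that $H_{0,2}$ is involutive.
\begin{enumerate}
\item Let $n=2m-1$ and $H_{0,2}^+=TX$. Then \eqref{sys} is P$^2$-flat at every point where $u_m\ne0$, with minimal order $(0,\dots,0,1)$. Any complete system of first integrals of $H_{0,2}$ is a flat output.
\item Let $n=2m$, let $H_{1,2}$ be involutive of rank $2m-2$, and let $H_{1,2}^+=TX$. Then \eqref{sys} is P$^2$-flat at every point where $u_m\ne0$, with minimal order $(0,\dots,0,2)$. There are first integrals $y_1,y_2$ of $H_{1,2}$, depending on $x$, and $y_3,\dots,y_m$ of $H_{0,2}$, depending on $(x,u_m)$, such that $y_1,\dots,y_m,\dot y_1,\dot y_2$ are independent. Any such $y$ is a flat output.
\end{enumerate}
\end{thm}

\begin{proof}
We work near a point where $w=u_m\ne0$.

1. Let $y=(y_1,\dots,y_m)$ be a complete system of first integrals of $H_{0,2}$. By \eqref{plus}, the $2m$ functions $y,\dot y$ are independent on the prolonged state space $X\times\R$, which has dimension $2m$. This gives \eqref{coord}.

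2. Let $\eta=(y_1,y_2)$ be a complete system of first integrals of $H_{1,2}$. The four functions $\eta,\dot\eta$ on $M=X\times\R$ are independent by \eqref{plus}, and are first integrals of $H_{0,2}$ by \eqref{dot}. Since $H_{0,2}$ has corank $m+2$ on $M$, they extend to a complete system
\[
\zeta=(\eta,\dot\eta,y_3,\dots,y_m).
\]
We have $\dot\zeta=L_F\zeta$ for $F=wg_m+\dot w\,\partial_w$, and $[F,g_i]=w[g_m,g_i]$. Lemma~\ref{lem:rank}, with parameter $\dot w$, gives
\begin{equation}\label{second}
\rk d(\zeta,\dot\zeta)=m+2+\dim\big(H_{1,2}\oplus\{\partial_w\}\big)/H_{0,2}=4+\rk H_{1,2}.
\end{equation}
This equals $2m+2$, the dimension of the prolonged state space $X\times\R^2$. Without repetitions, the list $(\zeta,\dot\zeta)$ consists of the $2m+2$ functions $y,\dot y,\ddot y_1,\ddot y_2$. They are therefore coordinates, which gives \eqref{coord}.

Both orders are minimal by \eqref{bound}: a linearizing order with $J=0$ requires $n\le m$, and one with $J=1$ requires $n\le2m-1$.
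\end{proof}

{\bf Remark:} The restriction $u_m\ne0$, left implicit in \cite{LF}, cannot be removed for these orders. By Lemma~\ref{lem:bound}, at least two indices $\kappa_i$ must equal $J+1$, and the corresponding coordinates $\dot y_i$ have the form $wL_{g_m}y_i$. At $w=0$ their differentials would both be multiples of $dw$.

\medskip
{\bf Remark:} In item 2, all the $y_i$ can be chosen as functions of $x$ wherever $g_m\notin H_{1,2}$. This open set is dense because $H_{1,2}^+\ne H_{1,2}$. On it, one of the first integrals $L_{g_m}y_1,L_{g_m}y_2$ of $H_{0,2}$ is nonzero, say the first, and $w=\dot y_1/L_{g_m}y_1$. So first integrals of $H_{0,2}$ on $X$ suffice to complete $(\eta,\dot\eta)$.

\section{Conclusions}

The $m$-input theorem of L\'evine and Franch follows from one rank formula for first integrals and their derivatives, applied once for $2m-1$ states and twice for $2m$ states. Minimality follows from the inequality $n+|\bj|\le m(J+1)$.

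For controllable systems with three inputs and five or six states, the same lemmas decide generic linearizability with the orders proposed in \cite{LF}. Examples 1 and 2 show that a classification of all P$^2$-flat systems in these dimensions must involve longer prolongations. We have not attempted it.

\section{Appendix: Proof of Theorems \ref{thm:6} and \ref{thm:5}}

\begin{proof}
We work at generic points, with $w=u_3\neq0$.

\emph{Sufficiency.} If $H$ is involutive of corank $2$ and contains $g_1,g_2$, then $H^+=TX$ generically. Otherwise there is an open set on which $H^+\ne TX$ and $H+\{g_3\}$ has constant rank. On that set $H^+=H+\{g_3\}$, by involutivity if $g_3\in H$ and by dimension if not. So $H+\{g_3\}$ is a proper involutive distribution containing all the $g_i$, contrary to controllability.

The first items, with their minimality statements, now follow from Theorem~\ref{thm:m}. In both second items we have $(H'_{1,2})^+=TX$.

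Let $\eta=(y_1,\dots,y_{n-3})$ be a complete system of first integrals of $H'_{1,2}$. By \eqref{dot} and \eqref{plus}, the functions $\eta,\dot\eta$ are independent first integrals of $\{g_1\}$, which has corank $n$ on $X\times\R$. They form a complete system $\zeta$ if $n=6$, and do so together with one more function $y_3$ if $n=5$. Apply Lemma~\ref{lem:rank} to $F=wg_3+u_2g_2+\dot w\,\partial_w$, with parameters $u_2,\dot w$:
\[
\rk d(\zeta,\dot\zeta)=n-1+\rk\{g_1,\ g_2,\ \partial_w,\ u_2[g_2,g_1]+w[g_3,g_1]\}.
\]
Since $[g_2,g_1]\notin\{g_1,g_2\}$, this is $n+3$ except for at most one value of $u_2$ for each $(x,w)$. Thus the $n+3$ functions $y,\dot y,\ddot\eta$ satisfy \eqref{coord} for the order $(0,1,2)$.

\emph{Minimality in the second items.} Any linearizing order is nonzero by \eqref{bound}. By \eqref{coord}, its distribution $\{e_1,e_2,e_3\}$ is spanned by coordinate vector fields, hence is involutive. If two entries $j_i,j_k$ vanished, the pair $\{g_i,g_k\}$ would therefore be involutive. So at most one entry vanishes. Then $J=1$ would give $n+2\le6$ in \eqref{bound}, and hence $J\ge2$.

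\emph{Necessity.} Assume \eqref{coord} for the stated order. Let $\eta$ consist of the $y_i$ with $\kappa_i=J+1$. By Lemma~\ref{lem:bound}, $H=\ker d\eta$ is an involutive distribution on $X$ containing $g_1,g_2$, and $H^+=TX$ by \eqref{plus}. The same lemma determines the indices, up to permutation:
\[
\begin{array}{c|cccc}
n&5&5&6&6\\
\bj&(0,0,1)&(0,1,2)&(0,1,2)&(0,0,2)\\ \hline
\kappa&(2,2,2)&(3,3,2)&(3,3,3)&(3,3,2)\\
\rk H&2&3&3&4
\end{array}
\]
In the first column $H=H_{0,2}$, as required. In the others $\ddot\eta$ is a state function, so $L_{g_i}\dot\eta=0$ whenever $j_i=0$. By \eqref{dot}, $[g_i,g_3]\in H$ for those $i$.

For the order $(0,1,2)$, it follows that $H$ contains $H'_{1,2}$. The latter has rank at least $3$, so $H=H'_{1,2}$.

For the order $(0,0,2)$, it follows that $H$ contains $H_{1,2}$. Since $\dot y_3$ is a state function, $y_3$ does not depend on $\dot w$ and is annihilated by $g_1,g_2$. So $\zeta=(\eta,\dot\eta,y_3)$ is a complete system of first integrals of $H_{0,2}$ on $X\times\R$, which is all that the computation \eqref{second} requires. It gives $8=4+\rk H_{1,2}$, and hence $H=H_{1,2}$.
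\end{proof}

\end{document}
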